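# Sparsity learning from a few measurements per curve via factorized Padé scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized functional regression is a standard way to relate a response to many correlated curves. The available theory of sign consistency under a functional factor structure needs either exact functional scores or more than $n^{5/4}$ measurements on each curve, where $n$ is the number of subjects. In this article, a factorized Padé score is proposed, and the signal strength needed for selection is determined for every fixed number $N$ of noisy measurements per curve. Suppose there are $p$ coefficients, the total effect is at most $d_2$, and the effect of any one curve is at most $d_\infty$. With randomly timed measurements, signs are recovered in every canonical generalized linear model once the nonzero coefficients exceed a multiple of
$$\sqrt{\log p/n}+d_2\,d_\infty^{\,2N-2}.$$
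A matching lower bound is established for the logistic model. In particular, when many curves share the signal in comparable amounts, two measurements per curve are sufficient and one is not. The factor loadings need not be estimated, and no irrepresentable condition is imposed.

## 1 Introduction

Many studies record a large number of curves on each subject and ask which of them affect a scalar outcome. A common approach reduces each curve to a few scores and fits a sparse generalized linear model to them. Selection theory with a diverging number of fully observed curves has been developed by Guo, Li and Hsing (2023) for linear models and by Wu, Luo and Zhang (2026) for generalized linear models.

Curves from one subject are often strongly correlated. Ma, Shen, Feng and Liu (2025) describe this correlation by a factor structure on the scores and adapt the factor-adjusted lasso of Fan, Ke and Wang (2020). Their main result, Theorem 2, gives three error bounds and sign consistency when the scores are known. It assumes an irrepresentable condition, factor estimates with error $O(1/s)$, and, for nonlinear links, a penalty level $O(s^{-2})$, where $s$ is the sparsity. Their Corollary 1 passes to estimated scores. It does so for a fixed number of curves under the sampling condition of Kong et al. (2016), which asks for more than $n^{5/4}$ measurements per curve.

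Two issues therefore remain. One is how to select curves that are measured only a few times, so that individual scores cannot be recovered. In linear models, second moments can be corrected without bias; see Loh and Wainwright (2012) and Sørensen, Frigessi and Thoresen (2015) for scalar covariates, and Yan and Yao (2026) for a single curve. For the logistic link, the classical corrections assume errors that are Gaussian (Stefanski and Carroll, 1987) or independent of the covariates (Huang and Wang, 2001). The error caused by sampling a curve has neither property. The other issue is how much is unavoidably lost through sparse sampling when many curves enter a nonlinear link together.

We address both issues. The contributions are as follows.

- We prove three error bounds of the kind in Ma et al. (2025), and sign consistency, from any number $N\ge2$ of measurements per curve. The number of curves may far exceed $n$, and the sparsity may reach $\sqrt n$ up to logarithms. The irrepresentable condition and the accuracy of estimated factors are not needed.
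- We show that the resulting signal strength is minimax optimal in the logistic model, up to a constant for every fixed $N$. The cost of sparse sampling is governed by the largest effect of a single curve. It vanishes as the signal spreads over more curves, although the error in the linear predictor does not.

Several ingredients are borrowed. Exponential reweighting of the logistic score is due to Huang and Wang (2001). Products of independent noisy copies were used to estimate power series by Cesa-Bianchi, Shalev-Shwartz and Shamir (2011). Closest in method, Ray Choudhury et al. (2026) treat logistic regression with missing covariates by multiplying coordinatewise unbiased estimators and running stochastic approximation. In our setting exact correction is impossible, and the task is to find the smallest attainable bias.

Our response contrast follows the pairwise argument of Liang and Qin (2000). The pilot estimator follows Juditsky, Kulunchakov and Tsyntseus (2023), and the last step adapts the multi-stage relaxation of Zhang (2013). The lower bound uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

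Section 2 introduces the score and its properties. Section 3 gives the selection procedure and its theoretical justification, and Section 4 concludes. Proofs are in the Supplementary Material.

**Notation:** The coordinate vectors are $\mathbf e_j$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. The symmetric difference of sets is $S\triangle T$. The vector $[v]_s$ keeps the $s$ entries of $v$ that are largest in absolute value and sets the others to zero. Positive constants $c$ and $C$ may change between lines. They depend only on $M$ and $\nu$ below, and on the order of a moment where one appears. They never depend on $N$.

## 2 A factorized score for sparsely observed curves

### 2.1 Functional observations and score proxies

We observe $n$ independent and identically distributed subjects and omit the subject index when possible. Each subject has centered curves $X^{(1)},\dots,X^{(G)}$ on $[0,1]$. Given a vector $\phi^{(g)}$ of $m_g$ known orthonormal functions, the scores of curve $g$ are $a^{(g)}=\int X^{(g)}\phi^{(g)}$. Stack them as $a\in\mathbb R^p$, where $p=\sum_gm_g$. Put
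$$x=(1,a^\top)^\top,\qquad \Sigma=\mathbb E(xx^\top),\qquad \|v\|_\Sigma^2=v^\top\Sigma v .$$
A parameter is written $\theta=(\theta_0,H^\top)^\top$, with blocks $H^{(g)}$ and slope functions $H^{(g)\top}\phi^{(g)}$. Fix a constant $M\ge1$.

**Assumption 1 (Scores).** $\|a^{(g)}\|_2\le M$ for all $g$, $\operatorname{Cov}(a)\succeq M^{-1}I_p$, and $\mathbb E\exp(a^\top v)\le\exp\{M\operatorname{Var}(a^\top v)\}$ for all $v$.

**Remark 1.** Consider the factor structure $a=Bf+u$ of Ma et al. (2025), with $f$ and $u$ independent. The last two conditions hold if $\operatorname{Cov}(u)\succeq M^{-1}I_p$ and each of $f$ and $u$ satisfies the exponential inequality. This is true for any number of factors and any $B$. The factors may be pervasive, weak or absent, and $\|\Sigma\|_2$ may be of order $p$.

**Assumption 2 (Response).** Given the curves, $y$ has density $\exp\{y\eta^*-b(\eta^*)\}$ with respect to a known nondegenerate probability measure $\nu$, and $b$ is finite on $\mathbb R$. Here $\eta^*=x^\top\theta^*+\xi$, where the truncation residual satisfies $|\xi|\le M$ and $\mathbb E\xi^2\le\varrho^2$. The set $S=\{0\}\cup\operatorname{supp}(H^*)$ has at most $s$ elements, and for some $0<d_\infty\le d_2\le M$,
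$$\|\theta^*\|_\Sigma\le M,\qquad \|H^*\|_2\le d_2,\qquad \max_g\|H^{*(g)}\|_2\le d_\infty .$$

**Assumption 3 (Proxies).** For each curve we observe vectors $z_1^{(g)},\dots,z_N^{(g)}$. Given the $\sigma$-field $\mathcal F$ generated by the curves and $y$, they are independent over $(l,g)$, and
$$\mathbb E\{\exp(\|z_l^{(g)}\|_2^2/M^2)\mid\mathcal F\}\le2,\qquad \sum_g\|\mathbb E(z_l^{(g)}\mid\mathcal F)-a^{(g)}\|_2^2\le\varrho^2 .$$

In the next two examples the curves and the norms $\|\phi^{(g)}(t)\|_2$ are uniformly bounded. The measurement errors are independent, centered and uniformly sub-Gaussian, with unknown laws.

**Example 1 (Random times).** Suppose $W_l^{(g)}=X^{(g)}(t_l^{(g)})+\varepsilon_l^{(g)}$ for $l=1,\dots,N$, with times that are uniform and independent over $(l,g)$. Then $z_l^{(g)}=W_l^{(g)}\phi^{(g)}(t_l^{(g)})$ is conditionally unbiased for $a^{(g)}$. One measurement thus gives one proxy, and no smoothness is needed.

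**Example 2 (Fixed grid).** Suppose the curves have two uniformly bounded derivatives and are measured on $N_0\ge 2N$ equally spaced points. Split the grid into $N$ interleaved subgrids. On each subgrid, interpolate linearly, extend by constants at the ends, and integrate against $\phi^{(g)}$. Each proxy has bias $O\{(N/N_0)^2\}$, so Assumption 3 holds with $\varrho$ of order $\sqrt G\,(N/N_0)^2$.

### 2.2 A factorized Padé score

Draw $y'\sim\nu$ independently of the data and form the contrast
$$\sigma=(y'-y)\,1\{|y'-y|\le\bar\sigma\}.$$
The constant $\bar\sigma$ is chosen so that $0<|y'-y|\le\bar\sigma$ has positive probability under $\nu\otimes\nu$. When $\xi=0$, the vector $\sigma x\exp(\sigma x^\top\theta/2)$ has mean zero at $\theta^*$. Its exponential is a product over curves, and we approximate each factor separately.

Let $P_r$ be the numerator of the diagonal Padé approximant to the exponential function:
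$$P_r(u)=\sum_{j=0}^rc_{rj}u^j,\qquad c_{rj}=\frac1{2^jj!}\prod_{i=0}^{j-1}\frac{2r-2i}{2r-i}.$$
For example, $P_1(u)=1+u/2$ and $P_2(u)=1+u/2+u^2/12$. For $r\le N$, estimate $P_r(\sigma a^{(g)\top}H^{(g)})$ by
$$\widehat P_r^{(g)}=\sum_{j=0}^rc_{rj}\prod_{l=1}^j\big(\sigma z_l^{(g)\top}H^{(g)}\big).$$
For $N\ge2$, the proposed score $\psi(\theta)\in\mathbb R^{p+1}$ has components
$$\psi_0=\sigma e^{\sigma\theta_0/2}\prod_{g}\widehat P_N^{(g)},\qquad \psi^{(g)}=\sigma e^{\sigma\theta_0/2}\,z_N^{(g)}\,\widehat P_{N-1}^{(g)}\prod_{g'\ne g}\widehat P_N^{(g')}. \tag{1}$$
Write $\Psi(\theta)=\mathbb E\psi(\theta)$.

**Remark 2.** For fixed $N$, the product of the Padé numerators is not close to the exponential, because relative errors of order $\|H^{(g)}\|_2^2$ accumulate. These errors are almost even in $\sigma$, and an even error only reweights the subjects. Bias comes from the odd error, which begins at degree $2r+1$. Only the factor of curve $g$ gives up a degree in $\psi^{(g)}$. For this reason the leading biases add in Euclidean norm rather than in absolute value.

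### 2.3 Properties of the factorized score

In this subsection Assumptions 1–3 hold, $N\ge2$ and $\varrho\le1$. Fix $\alpha\in(0,1/2]$ and put $\Lambda=\log(2p/\alpha)$. The first lemma shows that multiplying $G$ noisy factors does not inflate the moments.

**Lemma 1.** For $k\ge2$, $\|\theta\|_\Sigma,\|\theta'\|_\Sigma\le4M^2$, and $\|v\|_\Sigma,\|h\|_\Sigma\le1$,
$$\|v^\top\psi(\theta)\|_{L^k}+\|v^\top\nabla\psi(\theta)h\|_{L^k}\le C,\qquad |v^\top\{\nabla\Psi(\theta)-\nabla\Psi(\theta')\}h|\le C\|\theta-\theta'\|_\Sigma .$$
Moreover, $\|\psi(\theta)\|_\infty$ and $\|\nabla\psi(\theta)h\|_\infty$ have $L^k$ norms at most $C\sqrt\Lambda$, and $\|\nabla\psi(\theta)\|_{\max}$ has $L^k$ norm at most $C\Lambda$.

The second lemma controls bias and curvature. Define
$$\omega(\theta)=\max_g\|H^{(g)}\|_2/N,\qquad \Delta(\theta)=\|H\|_2\{3\bar\sigma M\omega(\theta)\}^{2N-2}.$$

**Lemma 2.** (i) If $\|\theta\|_\Sigma\le4M^2$ and $\omega(\theta)$ is below a small constant, then $h=\theta-\theta^*$ satisfies
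$$h^\top\Psi(\theta)\ge c\|h\|_\Sigma^2-C\{\Delta(\theta)+\varrho\}\|h\|_\Sigma .$$
(ii) If $d_\infty/N+\sqrt\varrho$ is below a small constant, then for all $v$,
$$|v^\top\Psi(\theta^*)|\le C\{\Delta(\theta^*)+\varrho\}\|v\|_\Sigma,\qquad v^\top\nabla\Psi(\theta^*)v\ge c\|v\|_\Sigma^2 .$$

## 3 The functional selection procedure

### 3.1 The estimator

Let $C_0,\dots,C_3$ be constants, put $\lambda_0=\sqrt{\Lambda/n}$, and choose
$$\lambda\ge\lambda_0+d_2\Big(\frac{C_0d_\infty}{N}\Big)^{2N-2}+\varrho,\qquad \mu=C_2\lambda,\qquad \tau=C_3\lambda. \tag{2}$$
Set $\widehat H=0$ if $\tau>d_\infty$, or if $n$ is so small that a batch below is empty. Otherwise split the subjects into three equal parts, discarding at most two subjects.

**Step 1 (Parameter set).** Let $\widehat\Sigma$ be the second-moment matrix of $(1,z_1^\top)^\top$ on the first part, where $z_1$ stacks the $z_1^{(g)}$. Define the convex set
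$$\mathcal C=\{\theta:\ \|\theta\|_1\le2M\sqrt s,\ \ \|H\|_2\le d_2,\ \ \max_g\|H^{(g)}\|_2\le d_\infty,\ \ \theta^\top\widehat\Sigma\theta\le6M^4\}.$$

**Step 2 (Pilot).** Put $k^*=\lceil\log_4n\rceil$, $\bar\theta^{\,0}=0$ and $E_0=M^2$. In round $k=1,\dots,k^*$, take $n_k=\lfloor n/\{6(k^*-k+1)^2\}\rfloor$ unused subjects from the second part. With $\gamma_k=(sE_{k-1}/n_k)^{1/2}$, compute for $i=1,\dots,n_k$
$$\vartheta_i=\mathop{\rm argmin}_{\theta\in\mathcal C}\Big\{\gamma_k\sum_{i'<i}\psi_{i'}(\vartheta_{i'})^\top\theta+\frac\Lambda2\big\|\theta-[\bar\theta^{\,k-1}]_s\big\|_{1+1/\Lambda}^2\Big\},$$
where $\psi_i$ is the score of subject $i$. Let $\bar\theta^{\,k}$ be the average of the $\vartheta_i$, and put $E_k=E_{k-1}/4+C_1(\lambda^2+s\Lambda^2/n_k)$. The pilot is $\bar\theta=\bar\theta^{\,k^*}$.

**Step 3 (Selection).** Let $F(\theta)$ be the average of $\psi_i(\bar\theta)+\nabla\psi_i(\bar\theta)(\theta-\bar\theta)$ over the third part. Put
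$$\mathcal B=\{\theta:\|\theta-[\bar\theta]_s\|_1\le\lambda/\lambda_0\},\qquad F^T(\theta)=F(\theta)+\mu\sum_{j\notin T}\operatorname{sign}(\theta_j)\mathbf e_j .$$
Start from $T_0=\{0\}$. For $t=1,\dots,t^*=\lceil\log_4(2p)\rceil+1$, set $T=T_{t-1}$ and run the iteration
$$\vartheta_{i+1}=\operatorname{Proj}_{\mathcal B}\{\vartheta_i-\gamma F^T(\vartheta_i)\},\qquad \vartheta_1\in\mathcal B .$$
Use $I=\lceil(D\Gamma/\lambda^2)^2\rceil$ iterates and $\gamma=D/(\Gamma\sqrt I)$, where $D=2\lambda/\lambda_0$ and $\Gamma=\max_{\mathcal B}\|F\|_2+\mu\sqrt p$. Let $\theta^t$ be the average iterate, and put $T_t=\{0\}\cup\{j:|\theta^t_j|>\tau\}$.

The estimator $\widehat\theta=(\widehat\theta_0,\widehat H^\top)^\top$ equals $\theta^{t^*}$ on $T_{t^*}$ and zero elsewhere. Curve $g$ is selected when $\widehat H^{(g)}\ne0$. On the event of Theorem 1 below, the procedure solves a number of convex programs that is polynomial in $n$ and $p$.

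### 3.2 Theoretical justifications for selection from few measurements

**Theorem 1.** Suppose Assumptions 1–3 hold. The constants $C_0,\dots,C_3$ can be chosen, depending only on $M$ and $\nu$, so that the following is true for every $N$. Let $s_0=\#\{j:0<|H_j^*|<3\tau\}$. With probability at least $1-\alpha-Cs\Lambda^2/\sqrt n$,
$$|\operatorname{supp}(\widehat H)\triangle\operatorname{supp}(H^*)|\le2s_0,$$
$$\|\widehat H-H^*\|_\infty\le3\tau\sqrt{1+s_0},\qquad \|\widehat H-H^*\|_2\le3\tau\sqrt s,\qquad \|\widehat H-H^*\|_1\le6\tau s .$$
If every nonzero coefficient satisfies $|H_j^*|\ge3\tau$, then $\operatorname{sign}(\widehat H)=\operatorname{sign}(H^*)$ on the same event.

**Remark 3.** Take Example 1 with $N=2$, $\varrho=0$ and $\alpha=1/p$. Suppose $p\to\infty$ and $s\log^2p=o(\sqrt n)$. Sign consistency then holds as soon as
$$\min_{j:H^*_j\ne0}|H_j^*|\ge C\big(\sqrt{\log p/n}+d_2d_\infty^2\big).$$
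If the nonzero coefficients are all of order $d_\infty$ and $d_\infty\to0$, the second term imposes no restriction. The total effect $d_2$ may stay of order one, so the model remains nonlinear.

**Remark 4.** Corollary 1 of Ma et al. (2025) concerns a fixed $G$ and a deterministic grid. In Example 2 with fixed $G$, take $N=\lceil\log n\rceil$ and $N_0\ge n^{1/4}\log n$. Both sampling contributions to (2) are then $O(n^{-1/2})$, whatever the value of $d_\infty$. Under our assumptions, the exponent $5/4$ in their sampling condition can therefore be lowered to $1/4$. In addition, their restriction on the penalty level amounts to $s^4\log p\lesssim n$ in the logistic model at the usual noise level, whereas Theorem 1 needs $s^2\log^4p=o(n)$.

### 3.3 Optimality and the relationship between $N$ and $d_\infty$

Consider the logistic model under Example 1, with $G=p$ and $\phi^{(g)}\equiv1$. Let $\mathcal P(\delta)$ consist of the laws that satisfy Assumptions 1–3 with $\varrho=0$ and whose nonzero coefficients are at least $\delta$ in absolute value. Estimators may use all responses, measurement times and measured values.

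**Theorem 2.** There are universal constants $M_0$ and $c>0$ with the following property. Let $M\ge M_0$, $N\ge1$, $0<d_\infty\le d_2\le1$, and $(d_2/d_\infty)^2+2\le s\le p$. If
$$\delta\le c\min\Big\{d_\infty,\ \sqrt{\frac{\log p}n}+d_2\Big(\frac{cd_\infty}N\Big)^{2N-2}\Big\},$$
then every estimator of the set of active curves errs with probability at least $1/4$ under some law in $\mathcal P(\delta)$. This remains true for infinitely differentiable curves measured without noise.

Let $\delta^*$ be the infimum of those $\delta$ for which some estimator of $\operatorname{sign}(H^*)$ has error probability below $1/4$ throughout $\mathcal P(\delta)$.

**Corollary 1.** Under the conditions of Theorem 2, suppose $s\log^2p\le c'\sqrt n$ for a small constant $c'$. For each fixed $N$,
$$\delta^*\asymp\min\Big\{d_\infty,\ \sqrt{\log p/n}+d_2\,d_\infty^{\,2N-2}\Big\}.$$
In particular, let $d_2=1$, $d_\infty=n^{-\beta}$ with $0<\beta<1/4$, and $s=\lceil n^{2\beta}\rceil+2\le p\le n^{O(1)}$. Then $\delta^*\asymp\sqrt{\log p/n}$ if and only if
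$$N\ge1+\frac1{4\beta}.$$

For $N=1$ the threshold is of order $d_\infty$ at every sample size. One measurement per curve thus fails even when all nonzero coefficients are within a constant factor of each other. By Remark 3, two measurements succeed in that case when $d_\infty\to0$. Each further measurement multiplies the sampling term by $d_\infty^2$.

## 4 Conclusion

In this article, sign consistency for correlated functional covariates is established from as few as two measurements per curve, and the minimax signal strength is found for each fixed sampling frequency. The factor structure enters only through Assumption 1, so the factors are never estimated.

The assumptions are not all weaker than those of Ma et al. (2025), and the estimator is different from theirs. We use a known basis, a correctly specified exponential family, sub-Gaussian scores with a nondegenerate covariance, and a linear predictor of bounded variance. Without a signal condition, we bound the number of selection errors but do not exclude false selections. The tuning uses $M$, $s$, $d_2$, $d_\infty$ and $\varrho$, and adaptation to them is left open. Optimality is proved for the logistic model only. It is not claimed for the linear model, whose score can be estimated without bias from two proxies.

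---

# SUPPLEMENTARY MATERIAL

## 5 Auxiliary facts

Assumption 1 gives $\|v\|_2^2\le M\|v\|_\Sigma^2$. It also shows that $x^\top v$ has sub-Gaussian norm at most $C\|v\|_\Sigma$. We use both facts without further comment.

**Padé approximation.** The classical remainder formula (Baker and Graves-Morris, 1996) is
$$e^uP_r(-u)-P_r(u)=\frac{(-1)^ru^{2r+1}}{(2r)!}\int_0^1e^{tu}t^r(1-t)^r\,dt .$$
For $r\ge1$ we also have $1-j(j-1)/(2r)\le2^jj!\,c_{rj}\le1$ for all $j\ge0$, where $c_{rj}=0$ if $j>r$. Hence, for real $u$,
$$|e^{-u/2}P_r(u)-1|\le\frac{u^2e^{|u|}}{8r},\qquad |e^{-u/2}P_r(u)-e^{u/2}P_r(-u)|\le\frac{|u|^{2r+1}e^{|u|/2}}{(2r)!}. \tag{3}$$

**The contrast.** Let $Q_\eta$ be the image under $(y,y')\mapsto y'-y$ of the measure
$$e^{(y+y')\eta/2-b(\eta)}\,1\{|y'-y|\le\bar\sigma\}\,\nu(dy)\,\nu(dy').$$
It is symmetric, and its mass is at most $e^{2b(\eta/2)-b(\eta)}\le1$. Its second moment is positive and continuous in $\eta$. Since $y=(y+y')/2-(y'-y)/2$, every bounded function $f$ with $f(0)=0$ satisfies
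$$\mathbb E\{f(\sigma)\mid\text{curves}\}=\int f(t)e^{-t\eta^*/2}\,Q_{\eta^*}(dt). \tag{4}$$

**Regret bounds.** Let $\Omega\ge0$ be 1-strongly convex in a norm with dual $\|\cdot\|_*$. Let $\vartheta_i$ minimize $\gamma\sum_{i'<i}g_{i'}^\top\theta+\Omega(\theta)$ over a compact convex set. For arbitrary vectors $g_i$ and every $\theta$ in that set,
$$\sum_ig_i^\top(\vartheta_i-\theta)\le\Omega(\theta)/\gamma+\gamma\sum_i\|g_i\|_*^2 . \tag{5}$$
Moreover, $\|\cdot\|_q^2/\{2(q-1)\}$ is 1-strongly convex in $\|\cdot\|_q$ for $1<q\le2$. See Shalev-Shwartz (2012, Chapter 2) for both facts. For $q=1+1/\Lambda$, the dual norm on $\mathbb R^{p+1}$ is at most $3\|\cdot\|_\infty$.

Next consider $I$ projected gradient steps on a convex set of Euclidean diameter at most $D$, with $\|g_i\|_2\le\Gamma$ and step size $D/(\Gamma\sqrt I)$. For every $\theta$ in the set (Zinkevich, 2003),
$$I^{-1}\sum_ig_i^\top(\vartheta_i-\theta)\le D\Gamma/\sqrt I. \tag{6}$$

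## 6 Proofs

### Proof of Lemma 1

We allow complex $\theta$ with Hermitian norm $\|\theta\|_\Sigma\le4M^2+2$. Let $\mathcal G$ be generated by $\mathcal F$ and $y'$. For $r\in\{N-1,N\}$, independence of the proxies and $c_{rj}\le1/j!$ give the conditional bounds
$$\|\widehat P_r^{(g)}-1-\sigma z_1^{(g)\top}H^{(g)}/2\|_{L^k}\le C\|H^{(g)}\|_2^2,\qquad \|\nabla\widehat P_r^{(g)}-\sigma z_1^{(g)}/2\|_{L^k}\le C\|H^{(g)}\|_2. \tag{7}$$

Write $v=(v_0,\tilde v^\top)^\top$. For complex $|t|\le1$, define $Y_g$ and $\rho_g$ by
$$1+Y_g=\widehat P_N^{(g)}+t\,z_N^{(g)\top}v^{(g)}\widehat P_{N-1}^{(g)},\qquad \rho_g=\|H^{(g)}\|_2+\|v^{(g)}\|_2 .$$
Then $\sum_g\rho_g^2\le C$. Given $\mathcal G$, the $Y_g$ are independent and $\|Y_g\|_{L^k}\le C\rho_g$. By (7) and the bias bound in Assumption 3,
$$\sum_g\mathbb E(Y_g\mid\mathcal G)=a^\top(\sigma H/2+t\tilde v)+O(1).$$
Every complex $Y$ satisfies $\max(|1+Y|,1/2)^k\le1+k\operatorname{Re}Y+C(|Y|^2+|Y|^k)$. Multiplying the conditional expectations gives
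$$\mathbb E\prod_g\max(|1+Y_g|,1/2)^k\le C\,\mathbb E\exp\{k\bar\sigma|a^\top\operatorname{Re}H|/2+k|a^\top\tilde v|\}\le C. \tag{8}$$
By (1), $v^\top\psi(\theta)$ is the derivative at $t=0$ of $\sigma e^{\sigma\theta_0/2+tv_0}\prod_g(1+Y_g)$. Cauchy's formula and Minkowski's inequality therefore give $\|v^\top\psi(\theta)\|_{L^k}\le C$.

For the maximal bounds we use three observations.

- A product of the $\widehat P_N^{(g)}$ with at most two factors omitted has modulus at most $4\prod_g\max(|\widehat P_N^{(g)}|,1/2)$. This is controlled by (8) with $t=0$.
- If $\|Z_g\|_{L^k}\le C\|H^{(g)}\|_2$ for all $g$, then $\|\max_g|Z_g|\|_{L^k}\le C(\sum_g\|H^{(g)}\|_2^k)^{1/k}\le C$. This applies to $\widehat P_r^{(g)}-1$ and to $\nabla\widehat P_r^{(g)}-\sigma z_1^{(g)}/2$.
- For $l=1$ and $l=N$, $\max_g\|z_l^{(g)}\|_2$ has $L^k$ norm at most $C\sqrt\Lambda$.

These statements hold for every $k$. Hölder's inequality, applied to (1) and its derivative, gives the bounds for $\|\psi\|_\infty$ and $\|\nabla\psi\|_{\max}$.

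Finally, apply Cauchy's formula to $\psi(\theta+wh+w'h')$ on $|w|=|w'|=1$, where $\|h'\|_\Sigma\le1$. This gives both bounds on $\nabla\psi(\theta)h$. It also bounds the second derivative of $v^\top\Psi$ in the directions $(h,h')$, which yields the Lipschitz property. ∎

### Proof of Lemma 2

The score is affine in each proxy separately. Hence $\mathbb E(\psi\mid\mathcal G)$ is the score evaluated at the conditional means $\bar z_l=\mathbb E(z_l\mid\mathcal F)$.

We first replace each $\bar z_l$ by $a$. If $\varrho>0$, evaluate the score at $a+w(\bar z_l-a)/\varrho$ for complex $|w|\le1$. The proof of Lemma 1 applies to these proxies. The expectation of $v^\top\psi$ is thus a polynomial in $w$ bounded by $C\|v\|_\Sigma$. By Schwarz's lemma, its values at $w=\varrho$ and $w=0$ differ by at most $C\varrho\|v\|_\Sigma$.

Put $\eta_g=a^{(g)\top}H^{(g)}$ and $\ell_r(u)=\log\{e^{-u/2}P_r(u)\}$ for $r\in\{N-1,N\}$. For $|t|\le\bar\sigma$ we have $|t\eta_g|\le\bar\sigma M\|H^{(g)}\|_2\le C$ and $(t\eta_g)^2/r\le C\omega(\theta)$. By (3), $\ell_r(t\eta_g)$ is well defined when $\omega(\theta)$ is small. Using $(2N-2)!\ge(N/3)^{2N-2}$, we obtain
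$$|\ell_r(t\eta_g)|\le\frac{C\|H^{(g)}\|_2^2}N,\qquad |\ell_r(t\eta_g)-\ell_r(-t\eta_g)|\le C\|H^{(g)}\|_2^{\,2r-2N+3}\{3\bar\sigma M\omega(\theta)\}^{2N-2}.$$
Define
$$L(t)=\sum_g\ell_N(t\eta_g),\qquad A_v(t)=v_0+\sum_ga^{(g)\top}v^{(g)}\exp\{\ell_{N-1}(t\eta_g)-\ell_N(t\eta_g)\}.$$
Summing over $g$, with the Cauchy–Schwarz inequality for $A_v$, gives
$$|L(t)|\le C,\qquad |A_v(t)-x^\top v|\le C\omega(\theta)\|v\|_\Sigma, \tag{9}$$
$$|L(t)-L(-t)|\le C\Delta(\theta),\qquad |A_v(t)-A_v(-t)|\le C\Delta(\theta)\|v\|_\Sigma. \tag{10}$$

When all proxies equal $a$, we have $v^\top\psi=\sigma e^{\sigma x^\top\theta/2+L(\sigma)}A_v(\sigma)$. Thus (4) yields
$$v^\top\Psi(\theta)=\mathbb E\int te^{t(x^\top h-\xi)/2}e^{L(t)}A_v(t)\,Q_{\eta^*}(dt)+O(\varrho\|v\|_\Sigma).$$
By the Cauchy–Schwarz inequality, deleting $\xi$ costs another $O(\varrho\|v\|_\Sigma)$.

Now write $e^{tx^\top h/2}=1+(e^{tx^\top h/2}-1)$. By (10) and the symmetry of $Q_{\eta^*}$, the first summand contributes $O\{\Delta(\theta)\|v\|_\Sigma\}$. Applying (9) to the second gives
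$$v^\top\Psi(\theta)=\mathbb E\int t\,(e^{tx^\top h/2}-1)\,e^{L(t)}\,x^\top v\,Q_{\eta^*}(dt)+O\big[\{\Delta(\theta)+\varrho+\omega(\theta)\|h\|_\Sigma\}\|v\|_\Sigma\big]. \tag{11}$$

Take $v=h$, so that the integrand is nonnegative. On the event $\mathcal E=\{|x^\top h|\le K,\ |\eta^*|\le K\}$, the inner integral is at least $c_K(x^\top h)^2$ for some $c_K>0$. For a large constant $K$,
$$\mathbb E\{(x^\top h)^21_{\mathcal E^c}\}\le C\|h\|_\Sigma^2\,\mathbb P(\mathcal E^c)^{1/2}\le\|h\|_\Sigma^2/2 .$$
This proves (i) for small $\omega(\theta)$. Taking $h=0$ in (11) proves the first claim of (ii).

For the second claim, let $\|v\|_\Sigma=1$, $\epsilon=d_\infty/N+\sqrt\varrho$ and $\theta=\theta^*+\epsilon v$. Then $\omega(\theta)\le C\epsilon$. Since $N\ge2$, we have $\Delta(\theta)+\Delta(\theta^*)+\varrho\le C\epsilon^2$. The claims already proved and Lemma 1 give
$$c\epsilon-C\epsilon^2\le v^\top\{\Psi(\theta)-\Psi(\theta^*)\}\le\epsilon\,v^\top\nabla\Psi(\theta^*)v+C\epsilon^2 .$$
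Dividing by $\epsilon$ completes the proof. ∎

### Proof of Theorem 1

If $\tau>d_\infty$, all claims hold for $\widehat H=0$. Suppose $\tau\le d_\infty$, and take $C_3>M$. Then (2) implies $N\ge2$, $d_\infty/N\le1/C_0$ and $\varrho\le\lambda\le M/C_3$. These quantities are as small as needed when $C_0$ and $C_3$ are large. We take $C_0\ge3\bar\sigma M$, so that $\Delta(\theta)+\varrho\le\lambda$ on $\mathcal C$.

Put $\zeta=s\Lambda^2/\sqrt n$, and note that $s\lambda_0\le\zeta$. We may assume that $\zeta$ is below a small constant, since the theorem is otherwise vacuous. In particular, $n$ is large and all batches are nonempty.

**(a) The parameter set.** Bernstein's inequality gives $\|\widehat\Sigma-\mathbb E\widehat\Sigma\|_{\max}\le C\lambda_0$ with probability at least $1-\alpha/2$. On this event, $|\theta^\top(\widehat\Sigma-\mathbb E\widehat\Sigma)\theta|\le1$ whenever $\|\theta\|_1\le2M\sqrt s$. For $\|H\|_2\le M$, Assumption 3 gives
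$$\tfrac12\|\theta\|_\Sigma^2-M^2\le\theta^\top(\mathbb E\widehat\Sigma)\theta\le2\|\theta\|_\Sigma^2+2M^2+M^4 .$$
Hence $\theta^*\in\mathcal C\subset\{\|\theta\|_\Sigma\le4M^2\}$. We condition on a first part for which this holds.

**(b) The pilot.** In round $k$, put $h_i=\vartheta_i-\theta^*$. Lemma 2(i) gives $h_i^\top\Psi(\vartheta_i)\ge c\|h_i\|_\Sigma^2-C\lambda^2$. Together with (5), this yields
$$\frac c{n_k}\sum_i\|h_i\|_\Sigma^2\le C\lambda^2+R_k+V_k, \tag{12}$$
where
$$R_k=\frac{\Lambda\|[\bar\theta^{\,k-1}]_s-\theta^*\|_1^2}{2\gamma_kn_k}+\frac{9\gamma_k}{n_k}\sum_i\|\psi_i(\vartheta_i)\|_\infty^2,\qquad V_k=\frac1{n_k}\sum_ih_i^\top\{\Psi(\vartheta_i)-\psi_i(\vartheta_i)\}.$$
The summands of $V_k$ are martingale differences. Since $\theta^*$ is $s$-sparse, every $\theta$ satisfies
$$\|[\theta]_s-\theta^*\|_1^2\le8s\|\theta-\theta^*\|_2^2\le8Ms\|\theta-\theta^*\|_\Sigma^2. \tag{13}$$

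Suppose $\mathbb E\|\bar\theta^{\,k-1}-\theta^*\|_\Sigma^2\le E_{k-1}$, which is true for $k=1$. Lemma 1 and (13) give $\mathbb ER_k\le C\Lambda(sE_{k-1}/n_k)^{1/2}$. For large $C_1$, (12) and Young's inequality then give $n_k^{-1}\sum_i\mathbb E\|h_i\|_\Sigma^2\le E_k$. Convexity completes the induction.

Because $\sum_j4^{-j}(j+2)^2<\infty$, both $E_{k^*-1}$ and $E_{k^*}$ are at most $C(\lambda^2+s\Lambda^2/n)$. Lemma 1 also gives $\mathbb EV_{k^*}^2\le CE_{k^*}/n$. Since $\lambda\ge n^{-1/2}$,
$$\mathbb E(R_{k^*}+|V_{k^*}|)\le C\big(\lambda\Lambda\sqrt{s/n}+s\Lambda^2/n\big)\le C\zeta\lambda .$$
By Markov's inequality and (12), with probability at least $1-C\zeta$,
$$\|\bar\theta-\theta^*\|_\Sigma^2\le C\lambda. \tag{14}$$
We now also condition on a second part for which (14) holds.

**(c) The linearized score.** Write $F(\theta)=F(\theta^*)+\widehat J(\theta-\theta^*)$ and $J=\mathbb E\widehat J=\nabla\Psi(\bar\theta)$. Lemma 1, Lemma 2(ii) and (14) give, for all $v$ and $h$,
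$$v^\top Jv\ge c\|v\|_\Sigma^2,\qquad |v^\top Jh|\le C\|v\|_\Sigma\|h\|_\Sigma,\qquad |v^\top\mathbb EF(\theta^*)|\le C\lambda\|v\|_\Sigma. \tag{15}$$
The last bound uses that $\mathbb EF(\theta^*)-\Psi(\theta^*)$ is a second-order Taylor remainder.

We define vectors $w_0,\dots,w_p$ as follows.

- For $j\in S$, $w_j$ is supported on $S$ and $w_j^\top Jh=h_j$ for all $h$ supported on $S$.
- For $j\notin S$, $w_j-\mathbf e_j$ is supported on $S$ and $w_j^\top Jh=0$ for all $h$ supported on $S$.

They exist by (15). The quantity $w_j^\top Jw_j$ equals $\mathbf e_j^\top w_j$ in the first case and $w_j^\top J\mathbf e_j$ in the second. Hence $\|w_j\|_\Sigma\le C$ and $\|w_j\|_1\le C\sqrt s$.

We claim that, with probability at least $1-\alpha/2-C/n$, all $v\in\{\mathbf e_j,w_j:0\le j\le p\}$ satisfy
$$|v^\top\{F(\theta^*)-\mathbb EF(\theta^*)\}|+\|v^\top(\widehat J-J)\|_\infty\le C\lambda_0. \tag{16}$$
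There are $O(p^2)$ averages to control. By Lemma 1, their $i$th summands have bounded second moments. They are also bounded by $C\sqrt sZ_i$ for a common envelope $Z_i$ with $\|Z_i\|_{L^{16}}\le C\Lambda$.

Truncate the summands on the event $Z_i\le\Lambda n^{1/8}$, whose complement has probability at most $Cn^{-2}$. With probability at least $1-C/n$ no summand changes. By the Cauchy–Schwarz inequality, each expectation changes by at most $C/n$. Bernstein's inequality bounds all truncated deviations by $C(\lambda_0+\sqrt s\Lambda^2n^{-7/8})$ with probability at least $1-\alpha/2$. This is at most $C\lambda_0$, because $\sqrt s\Lambda^{3/2}\le(s\Lambda^2)^{3/4}\le n^{3/8}$. The claim follows.

The rest of the argument is deterministic. From (15) and (16),
$$h^\top\widehat Jh\ge c\|h\|_2^2-C\lambda_0\|h\|_1^2\quad\text{for all }h,\qquad \|F(\theta^*)\|_\infty\le C\lambda. \tag{17}$$

**(d) The oracle solution.** Since $s\lambda_0$ is small, (17) gives a unique $\theta^\circ$ supported on $S$ with $F(\theta^\circ)_S=0$. For $h^\circ=\theta^\circ-\theta^*$,
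$$c\|h^\circ\|_2^2\le h^{\circ\top}\widehat Jh^\circ=-h^{\circ\top}F(\theta^*)\le C\lambda\|h^\circ\|_1,$$
so $\|h^\circ\|_1\le Cs\lambda$. Next consider
$$w_j^\top F(\theta^\circ)-w_j^\top Jh^\circ=w_j^\top F(\theta^*)+w_j^\top(\widehat J-J)h^\circ .$$
The right side has modulus at most $C\lambda+Cs\lambda_0\lambda\le C\lambda$. The left side equals $-h_j^\circ$ for $j\in S$ and $F(\theta^\circ)_j$ for $j\notin S$. Therefore
$$\|\theta^\circ-\theta^*\|_\infty+\|F(\theta^\circ)\|_\infty\le C\lambda. \tag{18}$$
By (13) and (14),
$$\|\theta^\circ-[\bar\theta]_s\|_1\le C(s\lambda+\sqrt{s\lambda})\le C\sqrt\zeta\,\lambda/\lambda_0 .$$
Thus $\theta^\circ\in\mathcal B$.

**(e) The selection rounds.** Fix $T=T_{t-1}$, and put $U=S\cup T$ and $k_{t-1}=|S\triangle T|$. A vector in $\mathcal B$ has at most $s+1/(C_3\lambda_0)$ entries exceeding $\tau$ in modulus. Hence $\lambda_0|U|\le3\zeta+1/C_3$. For $\theta\in\mathcal B$ and $h=\theta-\theta^\circ$,
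$$\lambda_0\|h\|_1^2\le2\lambda_0|U|\,\|h\|_2^2+4\lambda\|h_{U^c}\|_1 .$$
By (17), (18) and $F(\theta^\circ)_S=0$,
$$h^\top F^T(\theta)\ge c\|h\|_2^2-C\lambda_0\|h\|_1^2-C\lambda\|h_{S^c}\|_1+\mu\|h_{U^c}\|_1-\mu\|h_{S\setminus T}\|_1 .$$
Choose $C_2$ large enough to absorb the terms on $U^c$. For small $\zeta$ and large $C_3$, it follows that
$$h^\top F^T(\theta)\ge\frac c2\|h\|_2^2-\mu\sqrt{k_{t-1}}\,\|h\|_2\ge\frac c4\|h\|_2^2-\frac{\mu^2k_{t-1}}c .$$
By (6), the average of the left side over the iterates is at most $\lambda^2$. Increase $C_3$ relative to $C_2$. Convexity and (18) then give
$$\|\theta^t-\theta^\circ\|_2^2\le\tau^2(1+k_{t-1})/4,\qquad \|\theta^\circ-\theta^*\|_\infty\le\tau. \tag{19}$$

Apart from the $s_0$ weak coordinates, every $j\in S\triangle T_t$ has $|\theta_j^t-\theta_j^\circ|\ge\tau$. Consequently
$$k_t\le s_0+(1+k_{t-1})/4 .$$
Since $k_0\le p$, we obtain $k_t\le4s_0/3+5/6$ for $t\ge t^*-1$. As $k_t$ is an integer, $k_t\le2s_0$. This proves the bound on selection errors.

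By (19), $\|\theta^{t^*}-\theta^\circ\|_2\le(\tau/2)\sqrt{1+2s_0}$. Also,
$$|\widehat\theta_j-\theta_j^*|\le2\tau\,1\{j\in S\}+|\theta_j^{t^*}-\theta_j^\circ| .$$
The three norm bounds follow, since $s_0<s$ and the error has at most $3s$ nonzero entries. If $s_0=0$, then $T_{t^*}=S$ and $|\widehat\theta_j-\theta_j^*|\le3\tau/2$ on $S$, so the signs agree. ∎

### Proof of Theorem 2

We first show that the first $N$ moments under two opposite exponential tilts do not determine the size of the tilt. For a measure $\pi$ on $\{-N,\dots,N\}$, write $m_\pi(t)=\sum_j\pi(j)e^{tj/N}$. Let $\pi_0$ be the uniform distribution. All constants in this proof are universal.

**Lemma 3.** Let $0<t_0\le1/2$, $0\le\epsilon\le ct_0(ct_0/N)^{2N-2}$ and $t_1=t_0+\epsilon$. There is a symmetric measure $\pi_1$ with $\pi_0/2\le\pi_1\le3\pi_0/2$ such that
$$m_{\pi_1}^{(l)}(\pm t_1)=m_{\pi_0}^{(l)}(\pm t_0),\qquad l=0,\dots,N.$$

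*Proof.* As $\pi$ ranges over symmetric signed measures, $m_\pi$ ranges over all real polynomials of degree at most $N$ in $w=\cosh(t/N)$. Put $w_1=\cosh(t_1/N)$ and $\rho=(w_1-1)/2\ge t_0^2/(4N^2)$. On the disc $|w-w_1|\le\rho$, the inverse
$$t(w)=2N\operatorname{arsinh}\sqrt{(w-1)/2}$$
is analytic and satisfies $|t(w)|\le Ct_0$.

Since $m_{\pi_0}$ is even, $|m_{\pi_0}'(t)|\le C|t|$ for bounded complex $t$. The function $m_{\pi_0}\{t(w)-\epsilon\}-m_{\pi_0}\{t(w)\}$ is therefore bounded by $C\epsilon t_0$ on the disc. Let $q(w)$ be its Taylor polynomial of degree $N$ at $w_1$. Cauchy's estimates give
$$\sup_{-1\le w\le1}|q(w)|\le\epsilon t_0(CN/t_0)^{2N}\le\frac1{2(2N+1)},$$
where the last inequality holds for small $c$.

The symmetric signed measure associated with $q$ has the Fourier coefficients of $u\mapsto q(\cos u)$ as its weights. Each weight thus has modulus at most $1/\{2(2N+1)\}$. Add this measure to $\pi_0$ to obtain $\pi_1$. Then $m_{\pi_1}(t)-m_{\pi_0}(t-\epsilon)$ vanishes to order $N+1$ at $t_1$, and symmetry gives the claim at $-t_1$. ∎

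**(a) Two models.** Put $k=\lfloor(d_2/d_\infty)^2\rfloor$, $t_0=d_\infty/8$, and
$$\epsilon=\min\{t_0/\sqrt k,\ ct_0(ct_0/N)^{2N-2}\},\qquad t_1=t_0+\epsilon .$$
Fix an infinitely differentiable function $\Phi$ supported in $(0,1)$, with $0\le\Phi\le2$ and $\int\Phi=1$. Model $\iota\in\{0,1\}$ is generated as follows.

1. Draw $(Y,V)\in\{-1,1\}^2$ with probability proportional to $\exp(t_0\sqrt k\,YV)$, and set $y=(1+Y)/2$.
2. Given $(Y,V)$, draw $j_1,\dots,j_k$ independently, with probabilities proportional to $\pi_\iota(j)e^{Yt_\iota j/N}$.
3. For each $g\le k$, choose signs $\chi_{g1},\dots,\chi_{g,2N}$ uniformly among those with exactly $N+j_g$ positive entries. Set
$$X^{(g)}(t)=V/\sqrt k+\sum_{l=1}^{2N}\chi_{gl}\,\Phi(2Nt-l+1).$$
4. Set $X^{(k+1)}\equiv V$. The remaining curves are constants given by independent uniform signs.

For $g\le k$, the score is $a^{(g)}=V/\sqrt k+j_g/N$. By Bayes' formula and the symmetry of $\pi_\iota$, the log odds of $y=1$ given the curves equal
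$$2t_0\sqrt k\,V+2t_\iota\sum_{g\le k}j_g/N=2t_\iota\sum_{g\le k}a^{(g)}-2(t_\iota-t_0)\sqrt k\,a^{(k+1)} .$$
Both models are therefore logistic. Curve $k+1$ is inactive in model 0 and has coefficient $-2\epsilon\sqrt k$ in model 1.

All coefficients have modulus at most $d_\infty/2$, and there are at most $k+1$ nonzero ones. Hence $\|H^*\|_2\le d_2$ and $|S|\le s$. Every nonzero coefficient has modulus at least
$$2\epsilon\sqrt k\ge c\min\{d_\infty,\ d_2(cd_\infty/N)^{2N-2}\}. \tag{20}$$

**(b) The assumptions.** The curves are bounded by 3, and they are centered by sign symmetry. Given $(Y,V)$, the scores are independent. We have $|\mathbb E(j_g/N\mid Y)|\le t_1$, because the derivative of a tilted mean is a variance, here at most one. Since $t_1\sqrt k\le1$, the conditional mean of $a$ has bounded Euclidean norm. Hoeffding's lemma then shows that $a^\top v$ has sub-Gaussian norm at most $C\|v\|_2$.

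Let $v'$ be $v$ with coordinate $k+1$ set to zero. The law of each $j_g$ is within a constant factor of the uniform law, so
$$\operatorname{Var}(a^\top v)\ge\mathbb E\operatorname{Var}(a^\top v\mid Y,V)\ge c\|v'\|_2^2 .$$
Also $|v_{k+1}|\le\|a^\top v\|_{L^2}+C\|v'\|_2$. Hence $\operatorname{Cov}(a)\succeq cI_p$, and Assumptions 1–3 hold with a universal $M_0$.

**(c) Identical observations.** The law of $(Y,V)$ is the same in both models, and the curves are independent given $(Y,V)$. The $N$ measurement times of curve $g\le k$ fall in some number $d\le N$ of the $2N$ cells. Given $j_g$, a prescribed sign pattern on these cells, with $i$ positive entries, has probability
$$\frac{(N+j_g)_i\,(N-j_g)_{d-i}}{(2N)_d},$$
where $(\cdot)_i$ denotes a falling factorial. This is a polynomial of degree at most $N$ in $j_g$. By Lemma 3, its conditional expectation is the same in both models.

The observed data thus have identical laws for every $n$. When $\delta$ is at most the right side of (20), every estimator errs with probability at least $1/2$ in one of the two models.

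**(d) The term $\sqrt{\log p/n}$.** Let all curves be constants given by independent uniform signs, and put $\delta_1=\min(d_\infty,c\sqrt{\log p/n})$. Let $\mathbb P_j$ be the law of the data under $H^*=\delta_1\mathbf e_j$, and $\mathbb P_0$ the law under $H^*=0$, with zero intercepts. Since $b''\le1/4$, we have $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le n\delta_1^2/8$.

The events $A_j$ that an estimator selects exactly curve $j$ are disjoint, so $\mathbb P_0(A_j)\le1/p$ for some $j$. Suppose $\mathbb P_j(A_j)\ge3/4$. Data processing then bounds $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)$ below by the divergence between Bernoulli laws with parameters $3/4$ and $1/p$. That divergence is at least a universal multiple of $\log p$, which is impossible for small $c$.

The sum of the two terms in the theorem is at most twice the larger one. Combining (c) and (d) completes the proof. ∎

### Proof of Corollary 1

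The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $\alpha=1/8$ and equality in (2), which gives $\delta^*\le3\tau$. Also $\delta^*\le d_\infty$, because $H^*=0$ throughout $\mathcal P(\delta)$ when $\delta>d_\infty$.

In the special case, $\log p\asymp\log n$ and $d_\infty/\sqrt{\log p/n}\to\infty$. The sampling term $n^{-\beta(2N-2)}$ is $O(\sqrt{\log n/n})$ exactly when $\beta(2N-2)\ge1/2$. ∎
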